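# On the Global Optimum of Nonconvex Regularized Logistic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference of convex (DC) algorithms for capped $\ell_1$ regularized logistic regression return a local optimum. We determine the global optimal value of the same problem for isotropic Gaussian designs with $d/n\to\infty$. For every bounded concave regularizer, this value converges to an explicit variational formula. A Lasso fit followed by one greedy pass over the variables attains it to any fixed accuracy. The capped $\ell_1$, SCAD and MCP regularizers have the same limit when their slopes at zero and their heights agree. The true parameter is asymptotically globally optimal if and only if the slope is at least $\sqrt{2I\log(d/n)/n}$ and the height is at least $\log(d/n)/n$, where $I$ is the Fisher information of a null coordinate. For small heights, all approximate global optima escape to infinity, even when the DC solution is consistent. We also obtain the exact asymptotic size of the sparsest hyperplane separating the data.

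## 1 Introduction

In sparse logistic regression, we observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with

$$\mathbb P(y_i\mid x_i)=\exp\big(-\ell(y_ix_i^\top\theta^*)\big),\qquad \ell(u)=\log(1+e^{-u}),$$

where $\theta^*$ has $s^*$ nonzero entries and $s^*\ll n\ll d$. A common estimator is defined by minimizing

$$\mathcal F(\theta)=\mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\theta),\qquad \mathcal R(\theta)=\sum_{l=1}^d r(|\theta_l|).\tag{1.1}$$

To avoid shrinking large coefficients, $r$ is taken to be concave and bounded. Examples are SCAD (Fan and Li, 2001), MCP (Zhang, 2010a), and the capped $\ell_1$ regularizer $r(x)=\lambda\min\{x,\beta\lambda\}$ (Zhang, 2010b).

Li et al. (2017) treat the capped $\ell_1$ problem by DC programming. Starting from $\overline\theta^{\{0\}}=0$, the stages are

$$\overline\theta^{\{K\}}=\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\lambda\sum_{l=1}^d\mathbb 1\big(|\overline\theta_l^{\{K-1\}}|\le\beta\lambda\big)|\theta_l|.\tag{1.2}$$

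They solve each stage by the proximal Newton algorithm, and they establish local quadratic convergence and statistical rates for the resulting local optimum.

**Related Work:** Most results on global optima give sufficient conditions for good behavior. For least squares, Zhang and Zhang (2012) show that under suitable conditions the global optimum is accurate and coincides with a sparse local optimum. For likelihoods, Shen et al. (2012) give sufficient conditions for consistent selection, and Fan and Lv (2011) establish global optimality under rank or support restrictions. Loh and Wainwright (2015) control all stationary points after adding an $\ell_1$ constraint. Computing the global optimum is strongly NP-hard in the worst case (Chen et al., 2017), and exact methods use mixed integer programming (Liu et al., 2016).

Without regularization, the fit escapes to infinity when the data are separable. The threshold is due to Cover (1965) for random labels and to Candès and Sur (2020) for logistic labels. Xu et al. (2025) study separation by an optimally selected subset of variables. They use a nonrigorous replica symmetric calculation, which they find to be unstable.

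**Motivation:** In the simulations of Li et al. (2017, Table 1), the reported objective value is $0.01$. The population loss of the true parameter in that model is roughly $0.4$. This suggests that (1.1) can have points far better than $\theta^*$ in objective value. How low does the objective go, can that value be reached efficiently, and when does the DC algorithm reach it? The results above do not answer these questions, because the competing points use order $n/\log(d/n)$ spurious variables and need not lie near $\theta^*$.

**Our Contribution:** We answer the three questions for isotropic Gaussian designs.

1. We find the limit of $\inf\mathcal F$ for every bounded concave regularizer, and we give a greedy algorithm that attains it.
2. We give a necessary and sufficient condition for this limit to equal the loss of $\theta^*$.
3. We show that approximate global optima diverge for small heights, and we determine the size of the sparsest separating hyperplane.

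To our knowledge, these are the first exact results for the global optimum of (1.1) in the regime where it overfits.

Several ideas come from earlier work. Our lower bound follows the level-by-level first moment argument for random energy models (Bovier and Kurkova, 2004). Addario-Berry and Maillard (2018) show that a concavity condition makes greedy search optimal in those models. Our algorithm combines the blockwise encoder for sparse regression codes (Venkataramanan et al., 2014) with backward potentials in the spirit of Freund (1995). Related Parisi-type recursions describe dense projections of Gaussian data (Montanari and Zhou, 2024). What is new here is that sorting the coefficients by magnitude supplies a hierarchy, and concavity of $r$ makes the resulting lower bound match the algorithm.

**Organization:** Section 2 describes the algorithm. Section 3 states the computational and statistical results, and Section 4 discusses their scope. Section 5 proves the theorems. The supporting lemmas are proved in the appendices.

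**Notations:** We write

$$L=\log(d/n),\qquad \omega=\sqrt{2L/n},\qquad \mathcal S=\operatorname{supp}(\theta^*).$$

The matrix $A$ has rows $y_ix_i^\top$ and columns $A_l$. For $u\in\mathbb R^n$, let $\langle u\rangle=n^{-1}\sum_iu_i$ and $\|u\|_n=\|u\|_2/\sqrt n$. Scalar functions act entrywise, so $\mathcal L(\theta)=\langle\ell(A\theta)\rangle$. We set $W=y_1x_1^\top\theta^*$. The variable $G$ is an independent standard normal with distribution function $\Phi$. The Moreau envelope is $\mathcal M_\kappa f(u)=\inf_z\{f(u+z)+z^2/(2\kappa)\}$, with $\mathcal M_0f=f$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Potential Guided Greedy Algorithm

We measure the regularizer on the scale of the noise:

$$r(x)=\omega^2\rho(x/\omega).\tag{2.1}$$

For example, the capped $\ell_1$ regularizer with $\lambda=c\omega$ has $\rho(b)=c\min\{b,\beta c\}$. The algorithm has three components.

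**(I) Quadratic majorants** describe the price of a new coefficient. Define

$$\mathcal P=\big\{(\tau,\zeta)\in(0,\infty)\times[0,\infty):\ \rho(b)\le\tau/2+\zeta b^2\ \text{ for all }b\ge0\big\}.$$

Suppose $(\tau,\zeta)\in\mathcal P$. Then $k$ coefficients with squared Euclidean norm $t$ cost at most $\tau kL/n+\zeta t$.

**(II) Potentials** are obtained from the loss by the operators

$$\mathcal T_{t,\tau}f(u)=-\tau\log\mathbb E\exp\big(-f(u+\sqrt t\,G)/\tau\big).$$

A *schedule* $\pi$ consists of a number $m\in\mathbb R$ and $M\ge0$ steps $(t_j,\tau_j,\zeta_j)$, with $t_j>0$ and $(\tau_j,\zeta_j)\in\mathcal P$. Its potentials and its value are

$$f_M=\ell,\qquad f_{j-1}=\mathcal T_{t_j,\tau_j}f_j,\qquad \operatorname{Val}(\pi)=\mathbb Ef_0(mW)+\sum_{j=1}^M\zeta_jt_j.\tag{2.2}$$

Since $\mathcal T_{t,\tau}\mathcal T_{t',\tau}=\mathcal T_{t+t',\tau}$, subdividing a step does not change the value.

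**(III) Greedy selection** examines a fresh group of variables at each step. It adds those most correlated with the negative gradient of the current potential. The starting point is a multiple of the Lasso estimator

$$\widetilde\theta=\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\sqrt{2\log d/n}\,\|\theta\|_1.$$

---

**Algorithm 1** Potential Guided Greedy Algorithm

**Input:** a schedule $\pi$, a mesh $h\in(0,1]$, and $\widetilde\theta$.

**Initialize:** Subdivide $\pi$ so that all $t_j\le h$, and let $M$ be the new number of steps. Fix disjoint groups $\mathcal D_1,\dots,\mathcal D_M$ of $\lfloor d/(2M)\rfloor$ variables each. Set $\theta^{(0)}\leftarrow m\widetilde\theta$.

**For** $j=1,\dots,M$:

1. $v\leftarrow-f_j'(A\theta^{(j-1)})/\tau_j$ and $k\leftarrow\lceil t_j(\|v\|_n^2+h)\,\omega^{-2}\rceil$.
2. $\mathcal J\leftarrow$ the $k$ indices $l\in\mathcal D_j$ with the largest $A_l^\top v$.
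3. $\theta^{(j)}\leftarrow\theta^{(j-1)}+\sqrt{t_j/k}\ \mathbb 1_{\mathcal J}$.

**Return:** $\theta^{(M)}$.

---

Given $\widetilde\theta$, and for fixed $(\pi,h)$, the algorithm uses $\mathcal O(nd)$ arithmetic operations and $\mathcal O(n)$ evaluations of fixed univariate functions.

## 3 Computational and Statistical Theories

The following two assumptions are in force throughout. All limits are taken as $n\to\infty$.

**Assumption 1.** *The covariates are $x_i\sim N(0,\mathrm{Id}_d)$, and $\|\theta^*\|_2=\gamma\ge0$ is fixed. Moreover, $d/n\to\infty$ and $(s^*+1)\log d=o(n)$.*

No lower bound on the nonzero entries of $\theta^*$ is required. Assumption 1 implies $\omega^{-2}\to\infty$, $\omega^{-2}=o(n)$ and $s^*=o(\omega^{-2})$.

**Assumption 2.** *The function $\rho$ in (2.1) is fixed, bounded, concave and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho\not\equiv0$.*

A jump at zero is allowed, so the $\ell_0$ regularizer is included. We call $\rho$ **standard with parameters $(c,\tau)$**, where $c,\tau>0$, if

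$$cb-\frac{c^2b^2}{2\tau}\le\rho(b)\le\min\Big\{cb,\frac\tau2\Big\}\quad\text{for all }b\ge0.\tag{3.1}$$

In this case $r$ has slope $\lambda=c\omega$ at zero and height $\sup r=\tau L/n$. MCP is the smallest such regularizer and capped $\ell_1$ is the largest, with $\tau=2\beta c^2$. SCAD is also standard: its derivative crosses that of the MCP with the same slope and height once, from above.

Three constants depending on $\gamma$ appear in the results:

$$H=\mathbb E\ell(W),\qquad I=\mathbb E\ell''(W)=\mathbb E\ell'(W)^2,\qquad H_{\rm pr}=\min_{m\in\mathbb R}\mathbb E[-\log\Phi(mW)].$$

They are the conditional entropy of a label, the Fisher information of a null coordinate, and the risk of the best probit model. We have $H\le H_{\rm pr}\le\log2$ and $I\le1/4$, with equalities when $\gamma=0$.

A **near-minimizer** is any estimator $\widehat\theta$ with $\mathcal F(\widehat\theta)\le\inf\mathcal F+o_P(1)$.

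### 3.1 Computational Theory

We first characterize the optimal value.

**Theorem 3.1** (Global Optimum). *Let $\mathcal V(\rho)=\inf_\pi\operatorname{Val}(\pi)$. Then*

$$\inf_{\theta\in\mathbb R^d}\mathcal F(\theta)\longrightarrow\mathcal V(\rho)\quad\text{in probability}.$$

*Moreover, for every $\varepsilon>0$ there are $\pi$ and $h$, depending only on $(\rho,\gamma,\varepsilon)$, such that the output of Algorithm 1 satisfies $\mathcal F(\theta^{(M)})\le\inf\mathcal F+\varepsilon$ w.h.p.*

The proof is in Section 5.1. The infimum is taken with no constraint on sparsity or norm, and the amount of nonconvexity is unrestricted. For the regularizers used in practice, the formula reduces to three scalar variables.

**Theorem 3.2** (Capped $\ell_1$, SCAD and MCP). *Define*

$$V(c,\tau)=\inf_{m\in\mathbb R,\ t,\kappa\ge0}\Big\{\mathbb E\,(\mathcal T_{t,\tau}\mathcal M_\kappa\ell)(mW)+\frac{c^2\kappa}2\Big\}.\tag{3.2}$$

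*The left inequality of (3.1) implies $\mathcal V(\rho)\ge V(c,\tau)$, and the right one implies $\mathcal V(\rho)\le V(c,\tau)$. In particular, every standard regularizer has $\mathcal V(\rho)=V(c,\tau)$.*

The proof is in Section 5.2. In (3.2), $m$ rescales the signal, $t$ accounts for spurious coefficients above the cap, and $\kappa$ accounts for a large number of very small ones. The shape of the regularizer between these two ranges does not affect the limit.

### 3.2 Statistical Theory

Since $\mathcal F(\theta^*)\to H$, we always have $\mathcal V(\rho)\le H$. The next theorem identifies the case of equality.

**Theorem 3.3** (Sharp Threshold). *We have $\mathcal V(\rho)=H$ if and only if*

$$\rho(b)\ge\sqrt I\,b-Ib^2/2\quad\text{for all }b\ge0.\tag{3.3}$$

*For standard regularizers, (3.3) is equivalent to $c\ge\sqrt I$ and $\tau\ge1$. Furthermore:*

1. *If $(1-\varepsilon)\rho$ satisfies (3.3) for some $\varepsilon>0$, then the infimum of $\mathcal F$ is attained w.h.p., and every near-minimizer satisfies $\|\widehat\theta-\theta^*\|_2=o_P(1)$.*
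2. *If (3.3) fails, then every near-minimizer satisfies $\|\widehat\theta\|_0\ge(H-\mathcal V(\rho)-o_P(1))\,n/L$. Hence the fraction of false variables among those selected tends to one.*

The proof is in Section 5.3. Condition (3.3) says that, in the quadratic approximation at $\theta^*$, a single null variable with gradient $\sqrt I\,\omega$ is not worth adding. This one-dimensional test decides global optimality over all of $\mathbb R^d$. For the capped $\ell_1$ regularizer it reads

$$\lambda\ge\sqrt{\frac{2I\log(d/n)}n}\qquad\text{and}\qquad\beta\lambda^2\ge\frac{\log(d/n)}n.$$

We next describe what happens when the height is too small.

**Theorem 3.4** (Escape to Infinity). *Let $\rho$ be standard and let $\widehat\theta$ be a near-minimizer.*

1. *If $\tau<1$ and $c\ge\tau\sqrt I$, then $\tau H\le V(c,\tau)\le\tau H_{\rm pr}$ and*
$$\mathcal L(\widehat\theta)\le\frac{\tau}{1-\tau}(H_{\rm pr}-H)+o_P(1).$$
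2. *There is $\tau_0=\tau_0(\gamma)>0$ with the following property. If $\tau<\min\{\tau_0,c^2/2\}$, or if $\gamma=0$ and $\tau<\min\{1,2c\}$, then $V(c,\tau)=\tau H_{\rm pr}$. Moreover, $\mathcal L(\widehat\theta)\to0$ and $\|\widehat\theta\|_2\to\infty$ in probability.*

For pure noise and $c>1/2$, the transition is abrupt. The optimal value tends to $\min\{\tau,1\}\log2$. Near-minimizers tend to zero when $\tau>1$ and to infinity when $\tau<1$.

The probit risk appears because it is the price of separating the data.

**Theorem 3.5** (Sparsest Separator). *Suppose in addition that $\log d\cdot\log n=o(n)$. Then*

$$k_{\rm sep}:=\min\{\|\theta\|_0:\ y_ix_i^\top\theta>0\text{ for all }i\}=(H_{\rm pr}+o_P(1))\,\frac n{\log(d/n)}.$$

For random labels, each optimally selected variable thus stores $\log_2(d/n)$ labels to leading order. A variable fixed in advance stores two (Cover, 1965). Theorems 3.4 and 3.5 are proved in Section 5.4.

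Finally, we return to the DC algorithm.

**Proposition 3.6** (DC Solutions). *Let $\beta>0$, and suppose $(1+\varepsilon)\sqrt{2I\log d/n}\le\lambda=\mathcal O(\sqrt{\log d/n})$ for some $\varepsilon>0$. Then w.h.p., for all $1\le K\le\lceil\log d\rceil$, problem (1.2) has a unique solution. This solution equals the one obtained by running all stages on the variables in $\mathcal S$ only. Uniformly in these $K$,*

$$\|\overline\theta^{\{K\}}-\theta^*\|_2=o_P(1)\qquad\text{and}\qquad\mathcal F(\overline\theta^{\{K\}})=H+o_P(1).$$

The proof is in Appendix A.4. For $\lambda=c\omega$ in this range, our results imply:

1. If $\beta\lambda^2\ge\log(d/n)/n$, the DC solutions are near-minimizers.
2. Otherwise they miss the global optimal value by a positive constant. They remain consistent, while every near-minimizer overfits.

## 4 Discussions and Future Work

The tuning parameter $\beta$ plays different roles for local and global optimization. Under Proposition 3.6, the DC solution is consistent for every $\beta$, whereas the global optimum has a threshold. Below that threshold, the obstacle to using the global optimum is statistical: Algorithm 1 approximates its value cheaply, but does so by fitting noise. This does not conflict with Li et al. (2017), whose guarantees concern a local optimum.

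Our results determine the objective up to an additive $o_P(1)$. We do not show that the exact minimizer equals the DC solution above the threshold. In Theorem 3.4 we show that near-minimizers diverge, but not that the infimum is unattained at finite $n$. Some neglected terms have relative order $\log L/L$, so the limits should not be read as numerical predictions at moderate $d/n$. Correlated designs and the regime $d\asymp n$ remain open.

## 5 Proofs of Main Results

Let $\mathcal G$ be the $\sigma$-field generated by the labels and the covariates in $\mathcal S$. The columns $A_l$, $l\notin\mathcal S$, are independent standard normal vectors, independent of $\mathcal G$. For a constant $B$, let $\Sigma_B=\{\theta:\|\theta\|_0\le B\omega^{-2}\}$. Uniformly over $k\le B\omega^{-2}$,

$$\log\binom dk\le kL+k\log(en/k)=kL+o(n).\tag{5.1}$$

For $b>0$, let $\rho'$ denote the right derivative, and define the **tangent pair**

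$$\tau(b)=2\rho(b)-b\rho'(b),\qquad\zeta(b)=\rho'(b)/(2b).$$

Concavity gives $\rho(x)\le\rho(b)+\rho'(b)(x-b)\le\rho(b)+\rho'(b)(x^2-b^2)/(2b)$. Therefore

$$(\tau(b),\zeta(b))\in\mathcal P\qquad\text{and}\qquad\rho(b)=\tau(b)/2+\zeta(b)b^2.\tag{5.2}$$

Both $\rho(b)$ and the tangent intercept $\rho(b)-b\rho'(b)$ are nonnegative and nondecreasing. Hence $\tau(b)$ is nondecreasing, and $0<\tau(b)\le2\sup\rho$.

### 5.1 Proof of Theorem 3.1

We use three intermediate results, proved in Appendix A. The first collects uniform properties of the design.

**Lemma 5.1.** *Fix $B,\varepsilon>0$ and $\eta\in(0,1]$. There are positive constants $C_B$, $R=R(B,\varepsilon)$, $B_\eta$ and $\varepsilon_\eta$ such that w.h.p.:*

1. *$\max_l\|A_l\|_n^2\le2$, and $\|A\theta\|_n\le C_B\|\theta\|_2$ for all $\theta\in\Sigma_B$.*
2. *$\langle\ell(|A\theta|)\rangle\le\varepsilon$ for all $\theta\in\Sigma_B$ with $\|\theta\|_2=R$.*
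3. *$\mathcal L(\theta)\ge H+\varepsilon_\eta$ for all $\theta\in\Sigma_{B_\eta}$ with $\|\theta-\theta^*\|_2\ge\eta$.*

The second is a form of Maurey's sampling argument (Pisier, 1981).

**Lemma 5.2.** *Suppose $\max_l\|A_l\|_n^2\le2$, and let $\delta\in(0,1]$. Round the entries of $\theta$ independently and without bias to adjacent points of $\delta\omega\mathbb Z$. The result $\theta'$ satisfies $\|\theta'\|_0\le\mathcal R(\theta')/(\rho(\delta)\omega^2)$. With expectations taken over the rounding,*

$$\mathbb E\mathcal R(\theta')\le\mathcal R(\theta),\qquad\tfrac12\mathbb E\|A(\theta'-\theta)\|_n^2\le\mathbb E\|\theta'-\theta\|_2^2\le\delta\,\mathcal R(\theta)/\rho(1).$$

The third controls the potentials.

**Lemma 5.3.** *Let $f\ge0$ be smooth and convex, with $-1\le f'<0$ and with $f''$, $f'''$ bounded. Then $\mathcal T_{t,\tau}f$ has the same properties, with bounds independent of $t$. Uniformly in $u$ and $t\le1$,*

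$$\mathcal T_{t,\tau}f(u)=f(u)+\frac t2f''(u)-\frac t{2\tau}f'(u)^2+\mathcal O(t^{3/2}).\tag{5.3}$$

*The constants depend only on $\tau$ and the derivative bounds of $f$.*

We prove the lower bound in Steps 1–3 and analyze the algorithm in Step 4. Fix $\varepsilon\in(0,1/2)$.

**Step 1: Reduction to a finite set.** Choose $\delta\le1$ with $4\delta/\rho(1)\le\varepsilon^2$, and put $B=2/\rho(\delta)$. Since $\ell$ is 1-Lipschitz, Lemma 5.2 shows that every $\theta$ with $\mathcal F(\theta)\le2$ has a rounding that increases $\mathcal F$ by at most $\varepsilon$.

Take any $\theta$ with $\mathcal F(\theta)\le\mathcal F(0)=\log2$, and round it in this way. The result lies in $\Sigma_B$. If its norm exceeds $R$, shrink it to norm $R$. This does not increase $\mathcal R$. It increases $\mathcal L$ by at most $\varepsilon$, by Lemma 5.1(2) and the inequality

$$\ell(au)\le\ell(u)+\ell(|au|),\qquad 0\le a\le1.$$

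Now round again. The support does not grow, and the norm grows by at most $\delta\sqrt B$. Thus, w.h.p.,

$$\inf\mathcal F\ge\min_{\mathcal N}\mathcal F-3\varepsilon,\qquad\mathcal N=\{\theta\in\delta\omega\mathbb Z^d\cap\Sigma_B:\|\theta\|_2\le R+\delta\sqrt B\}.\tag{5.4}$$

**Step 2: Sorting by magnitude.** The *type* of $\theta\in\mathcal N$ consists of $\theta_{\mathcal S}$ and the multiset of nonzero magnitudes outside $\mathcal S$.

The integer vector $\theta/(\delta\omega)$ has $\ell_1$ norm at most its squared $\ell_2$ norm, which is $\mathcal O(\omega^{-2})$. There are $e^{\mathcal O(\omega^{-2})}=e^{o(n)}$ integer sequences whose length and $\ell_1$ norm are $\mathcal O(\omega^{-2})$. Hence there are $e^{o(n)}$ types. By (5.1), at most $e^{kL+o(n)}$ points of $\mathcal N$ have exactly $k$ nonzero entries outside $\mathcal S$.

Fix a type. Let $\omega b_1>\dots>\omega b_M$ be its distinct magnitudes outside $\mathcal S$, with multiplicities $k_1,\dots,k_M$. Set

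$$t_j=k_j\omega^2b_j^2,\qquad\tau_j=\tau(b_j),\qquad\zeta_j=\zeta(b_j).$$

Then $\tau_1\ge\dots\ge\tau_M$. Define the potentials $f_j$ by (2.2). They depend only on the type. By (5.2), every $\theta$ of this type satisfies

$$\mathcal R(\theta)\ge\sum_{j=1}^M\Big(\frac{\tau_jk_jL}n+\zeta_jt_j\Big).\tag{5.5}$$

Let $\theta^{[j]}$ keep the entries of $\theta$ on $\mathcal S$ and on the first $j$ magnitude levels, and be zero elsewhere. Define

$$D_j=\frac n{\tau_j}\Big(\langle f_{j-1}(A\theta^{[j-1]})\rangle-\langle f_j(A\theta^{[j]})\rangle\Big).$$

For fixed $\theta$, the increments $A(\theta^{[j]}-\theta^{[j-1]})$ are independent $N(0,t_j\mathrm{Id}_n)$ vectors, independent of $\mathcal G$. The definition of $\mathcal T$ therefore gives $\mathbb E\exp(D_1+\dots+D_J)=1$ for each $J$.

**Step 3: A union bound at every level.** The sum $D_1+\dots+D_J$ depends on $\theta$ only through its type and $\theta^{[J]}$. We apply Markov's inequality and take a union bound over the type, $J$ and $\theta^{[J]}$. By the counts in Step 2, w.h.p.

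$$\sum_{j\le J}(D_j-k_jL)\le\varepsilon n\qquad\text{for all }\theta\in\mathcal N\text{ and all }J.$$

Multiply the $J$-th inequality by $\tau_J-\tau_{J+1}\ge0$, where $\tau_{M+1}=0$, and sum over $J$. This yields

$$\sum_j\tau_j(D_j-k_jL)\le2\varepsilon n\sup\rho.$$

The sum $\sum_j\tau_jD_j$ telescopes to $n\langle f_0(A\theta^{[0]})\rangle-n\mathcal L(\theta)$. Combining this with (5.5), we obtain

$$\mathcal F(\theta)\ge\langle f_0(A\theta^{[0]})\rangle+\sum_j\zeta_jt_j-2\varepsilon\sup\rho.$$

The first term depends only on the type. It is an average of independent variables with uniformly sub-Gaussian deviations, because $f_0$ is 1-Lipschitz and $\|\theta^{[0]}\|_2$ is bounded. Thus w.h.p. it is within $\varepsilon$ of its mean for all $e^{o(n)}$ types.

Write $\theta^{[0]}=m\theta^*+\theta^\perp$ with $\theta^\perp\perp\theta^*$. Each entry of $A\theta^{[0]}$ is distributed as $mW+\|\theta^\perp\|_2G$. By convexity of $f_0$, the mean is at least $\mathbb Ef_0(mW)$. Together with (5.4), this proves that w.h.p.

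$$\inf\mathcal F\ge\mathcal V(\rho)-(4+2\sup\rho)\varepsilon.$$

**Step 4: Analysis of Algorithm 1.** Fix $\pi$. Below, $C$ may depend on $\pi$ but not on $h$. By Lemma 5.3 and the semigroup property, the potentials of the subdivided schedule have their first three derivatives bounded by $C$.

Since $I\le1/4$, Proposition 3.6 with $K=1$ applies to $\widetilde\theta$. We may therefore replace $\widetilde\theta$ by a consistent $\mathcal G$-measurable estimator supported on $\mathcal S$. By Lemma 5.1(1) and $s^*\omega^2\to0$,

$$\langle f_0(A\theta^{(0)})\rangle+\mathcal R(\theta^{(0)})=\mathbb Ef_0(mW)+o_P(1).\tag{5.6}$$

At step $j$, condition on $\mathcal G$ and the earlier groups. This fixes $v$ and $k$. Write $\nu=\|v\|_n\in(0,1/\tau_j]$ and $e=v/\|v\|_2$. Let $\mathcal J'$ consist of the $k$ best indices in $\mathcal D_j\setminus\mathcal S$. Since $|\mathcal J\triangle\mathcal J'|\le2s^*=o(k)$, replacing $\mathcal J$ by $\mathcal J'$ changes $A\theta^{(j)}$ by $o_P(1)$ in $\|\cdot\|_n$.

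The scores $Z_l=A_l^\top e$, $l\in\mathcal D_j\setminus\mathcal S$, are $N\asymp d$ independent standard normals. Put $x=\sqrt{2\log(N/k)}=(1+o(1))\sqrt{2L}$. A binomial count shows that the $k$-th largest score is at least $(1-o_P(1))x$. Also $\mathbb E\sum_l(Z_l-x)_+\le k$. Hence the $k$ largest scores sum to $(1+o_P(1))k\sqrt{2L}$.

The components of the columns orthogonal to $e$ are independent of the scores. It follows that

$$A\theta^{(j)}=A\theta^{(j-1)}+t_j\sqrt{\nu^2+h}\,\frac v\nu+\sqrt{t_j}\,g^{(j)}+\xi^{(j)},\qquad\|\xi^{(j)}\|_n=o_P(1),\tag{5.7}$$

where $g^{(j)}$ is conditionally standard normal. Here we have added an independent normal component along $e$ to $g^{(j)}$ and subtracted it in $\xi^{(j)}$.

Put $u=A\theta^{(j-1)}$ and recall that $f_j'(u)=-\tau_jv$. Taylor's formula, the law of large numbers for $g^{(j)}$, and (5.3) give

$$\begin{aligned}\langle f_j(A\theta^{(j)})\rangle&\le\Big\langle f_j(u)+\frac{t_j}2f_j''(u)\Big\rangle-t_j\tau_j\nu^2+Ct_j^{3/2}+o_P(1)\\&\le\langle f_{j-1}(u)\rangle-\frac{t_j\tau_j\nu^2}2+Ct_j^{3/2}+o_P(1).\end{aligned}$$

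Since $\rho$ is subadditive and $(\tau_j,\zeta_j)\in\mathcal P$, the regularizer grows by at most

$$\frac{\tau_jk\omega^2}2+\zeta_jt_j\le\frac{t_j\tau_j(\nu^2+h)}2+\zeta_jt_j+o(1).$$

The terms in $\nu^2$ cancel. Summing over $j$ and using (5.6), we get

$$\mathcal F(\theta^{(M)})\le\operatorname{Val}(\pi)+C\sqrt h+o_P(1).\tag{5.8}$$

Choosing $\pi$ nearly optimal and then $h$ small completes the proof. $\square$

### 5.2 Proof of Theorem 3.2

The following lemma compares an arbitrary schedule with a two-step one. Its main step is the hypercontractivity inequality of Bobkov et al. (2001). We give a direct proof in Appendix B.1.

**Lemma 5.4.** *For every schedule and every $\tau>0$, we have $f_0\ge\mathcal T_{t,\tau}\mathcal M_\kappa\ell$, where $t=\sum_jt_j$ and $\kappa=\sum_jt_j(1/\tau_j-1/\tau)_+$.*

Assume the left inequality of (3.1). For $(\tau_j,\zeta_j)\in\mathcal P$, the polynomial

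$$\Big(\zeta_j+\frac{c^2}{2\tau}\Big)b^2-cb+\frac{\tau_j}2$$

is then nonnegative. Its discriminant gives $\zeta_j\ge\frac{c^2}2(1/\tau_j-1/\tau)$. Since also $\zeta_j\ge0$, we have $\sum_j\zeta_jt_j\ge c^2\kappa/2$. Lemma 5.4 now gives $\mathcal V(\rho)\ge V(c,\tau)$.

Assume instead the right inequality. Then $(\tau,0)\in\mathcal P$, and $(a,c^2/(2a))\in\mathcal P$ for every $a>0$. Use the steps $(t,\tau,0)$ and $(\kappa a,a,c^2/(2a))$, omitting any step of zero length. For this schedule, $\sum_j\zeta_jt_j=c^2\kappa/2$. Shifting the Gaussian by $z$ and applying Jensen's inequality gives

$$\mathcal T_{\kappa a,a}\ell(u)\le\mathbb E\ell(u+z+\sqrt{\kappa a}\,G)+\frac{z^2}{2\kappa}.$$

Therefore $\mathcal T_{\kappa a,a}\ell\le\mathcal M_\kappa\ell+\sqrt{\kappa a}$. Letting $a\downarrow0$ proves $\mathcal V(\rho)\le V(c,\tau)$. $\square$

### 5.3 Proof of Theorem 3.3

Sufficiency rests on the following inequality, proved in Appendix B.2.

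**Lemma 5.5.** *For all $m\in\mathbb R$ and $t,\kappa\ge0$, we have $\mathbb E(\mathcal T_{t,1}\mathcal M_\kappa\ell)(mW)\ge H-\kappa I/2$.*

If (3.3) holds, Theorem 3.2 and Lemma 5.5 give $\mathcal V(\rho)\ge V(\sqrt I,1)\ge H$.

Suppose (3.3) fails at $b$, and let $(\tau,\zeta)$ be the tangent pair there. By (5.2), $(\zeta+I/2)b^2-\sqrt I\,b+\tau/2<0$. The discriminant is therefore positive, that is, $I>\tau(2\zeta+I)$. By (5.3), the schedule with $m=1$ and the single step $(t,\tau,\zeta)$ has value

$$H+t\Big(\frac I2-\frac I{2\tau}+\zeta\Big)+\mathcal O(t^{3/2}).$$

This is less than $H$ for small $t$.

Now let $\rho$ be standard. Taking $b\downarrow0$ and $b=I^{-1/2}$ in (3.3) shows that $c\ge\sqrt I$ and $\tau\ge1$ are necessary. Conversely, under these conditions, (3.1) and the monotonicity of $\rho$ give

$$\rho(b)\ge\int_0^{cb}(1-z/\tau)_+\,dz\ge\int_0^{\sqrt I\,b}(1-z)\,dz,$$

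which is (3.3).

For part 1, apply Theorem 3.1 to $(1-\varepsilon)\rho$. It gives $\mathcal F-\varepsilon\mathcal R\ge H-o_P(1)$ uniformly on $\mathbb R^d$, so $\mathcal R(\widehat\theta)=o_P(1)$. By Lemma 5.2 with $\delta=1$, some rounding $\theta'$ satisfies

$$\omega^2\|\theta'\|_0+\|\theta'-\widehat\theta\|_2^2+\|A(\theta'-\widehat\theta)\|_n^2\le C\mathcal R(\widehat\theta).\tag{5.9}$$

Thus $\mathcal L(\theta')\le H+o_P(1)$, and Lemma 5.1(3) gives consistency. The argument is uniform over $\{\mathcal F\le\inf\mathcal F+1/n\}$, so this set is bounded w.h.p. Since $\mathcal F$ is lower semicontinuous, the infimum is attained.

For part 2, the function $\frac12\mathbb 1(b>0)$ satisfies (3.3). Hence $\mathcal L(\theta)+\|\theta\|_0L/n\ge H-o_P(1)$ uniformly in $\theta$. Combine this with $\mathcal L(\widehat\theta)\le\mathcal V(\rho)+o_P(1)$ and $s^*=o(n/L)$. $\square$

### 5.4 Proofs of Theorems 3.4 and 3.5

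Let $\varphi=-\log\Phi$, and let $m_0$ attain $H_{\rm pr}$. For $\eta>0$, restricting the expectation over $G$ to $\{m_0W+G\ge\eta\}$ gives

$$\mathbb E(\mathcal T_{t,\tau}\ell)(\sqrt t\,m_0W)\le\tau\,\mathbb E\varphi(m_0W-\eta)+\ell(\eta\sqrt t).\tag{5.10}$$

Letting $t\to\infty$ and then $\eta\downarrow0$ shows that $V(c,\tau)\le\tau H_{\rm pr}$ always. The matching bound for small $\tau$ is proved in Appendix B.3.

**Lemma 5.6.** *There is $\tau_0(\gamma)>0$ such that $V(c,\tau)=\tau H_{\rm pr}$ whenever $\tau\le\min\{\tau_0,c^2/2\}$.*

**Proof of Theorem 3.4.** For $a>1$, the regularizer $a\rho$ is standard with parameters $(ac,a\tau)$. Since $(a-1)\mathcal L=a\mathcal F-(\mathcal L+a\mathcal R)$, Theorems 3.1 and 3.2 give

$$0\le(a-1)\mathcal L(\widehat\theta)\le aV(c,\tau)-V(ac,a\tau)+o_P(1).\tag{5.11}$$

For part 1, take $a=1/\tau$. Then $V(ac,a\tau)=H$ by Theorem 3.3, and both claims follow. When $\gamma=0$, this also gives $V(c,\tau)=\tau\log2$ and $\mathcal L(\widehat\theta)\to0$.

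If $\tau<\min\{\tau_0,c^2/2\}$, take $a$ close to one. By Lemma 5.6, the right side of (5.11) is $o_P(1)$.

Finally, Jensen's inequality gives $\mathcal L(\widehat\theta)\ge\ell(\|A\widehat\theta\|_n)$, so $\|A\widehat\theta\|_n\to\infty$. Since $\mathcal R(\widehat\theta)\le1$ w.h.p., (5.9) and Lemma 5.1(1) give $\|A\widehat\theta\|_n\le C(1+\|\widehat\theta\|_2)$. Hence $\|\widehat\theta\|_2\to\infty$. $\square$

To obtain exact separation, we must correct the few remaining errors cheaply. The next lemma is proved in Appendix B.4.

**Lemma 5.7.** *Fix $\varepsilon\in(0,1)$, and let $u\in\mathbb R^n$ satisfy $\|(1-u)_+\|_n^2\le\varepsilon^4/32$. Let $A'$ have $\lceil d/4\rceil$ independent standard normal columns, independent of $u$. With probability at least $1-C\varepsilon^2-o(1)$, where $C$ is absolute, there is $w$ with $u+A'w>0$ and $\|w\|_0\le\varepsilon\omega^{-2}+\lceil\log n\rceil$.*

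**Proof of Theorem 3.5.** Take $\rho(b)=\frac\tau2\mathbb 1(b>0)$, so that $\mathcal R(\theta)=\tau\|\theta\|_0L/n$. Scaling a sparsest separator to infinity gives $\inf\mathcal F\le\tau k_{\rm sep}L/n$. On the other hand, $\rho(b)\ge b-b^2/(2\tau)$. For small $\tau$, Theorem 3.2 and Lemma 5.6 thus give $\mathcal V(\rho)\ge\tau H_{\rm pr}$. The lower bound follows from Theorem 3.1.

For the upper bound, fix $\varepsilon\in(0,1)$. Use the single step $(t,\tau,0)$ with $t=\tau^{-1/2}$, and take $m=m_0\sqrt t$. Choose $\eta$, then $\tau$, then $h$ small. By (5.10) and (5.8), the output $\theta$ of Algorithm 1 satisfies $\mathcal F(\theta)\le\tau(H_{\rm pr}+\varepsilon)$ w.h.p. In particular,

$$\|\theta\|_0\le(H_{\rm pr}+\varepsilon)n/L\qquad\text{and}\qquad\mathcal L(\theta)\le2\tau.$$

Every vector $v$ in (5.7) is positive. Hence there are $u'$ and a standard normal vector $g$ such that $\|A\theta-u'\|_n=o_P(1)$ and $u'\ge\sqrt t\,(m_0A\theta^*+g)$ entrywise.

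Let $z=(1-u')_+$. Since $(1-x)_+\le2\ell(x)$, we have $\langle z\rangle\le4\tau+o_P(1)$. The lower bound on $u'$ gives $\langle z^3\rangle\le C\tau^{-3/4}$ w.h.p., with $C=C(\gamma)$. By the Cauchy–Schwarz inequality, $\|z\|_n^2\le C\tau^{1/8}$ w.h.p.

For small $\tau$, Lemma 5.7 therefore applies to $u=A\theta$, using columns outside $\mathcal S$ and outside all groups $\mathcal D_j$. Since $\log n=o(n/L)$, we get $k_{\rm sep}\le(H_{\rm pr}+2\varepsilon)n/L$ with probability at least $1-C\varepsilon^2-o(1)$. Let $\varepsilon\downarrow0$. $\square$

## A Proofs of Intermediate Results for Theorem 3.1

### A.1 Proof of Lemma 5.1

Let $X$ be the design matrix, so that $|A\theta|=|X\theta|$ entrywise. By (5.1), there are at most $e^{Bn/2+o(n)}$ supports of size $k=\lfloor B\omega^{-2}\rfloor$. On each support, a bounded set has a net of any fixed mesh with $e^{\mathcal O(k)}=e^{o(n)}$ points.

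**Part 1.** The column bound follows from the $\chi^2$ tail bound and $\log d=o(n)$. An $n\times k$ standard normal matrix has operator norm at most $\sqrt n+\sqrt k+x$ with probability at least $1-e^{-x^2/2}$. Take $x^2=(B+1)n$ and a union bound over supports.

**Part 2.** Put $q=2(B+2)/\varepsilon$. By dominated convergence, there is $R$ with $\mathbb Ee^{q\ell(R|G|)}\le e$. For fixed $\theta$ of norm $R$, Markov's inequality gives

$$\mathbb P\big(\langle\ell(|A\theta|)\rangle>\varepsilon/2\big)\le e^{-(B+1)n}.$$

Take a union bound over nets of mesh $\varepsilon/(2C_B)$, and extend to the whole set by part 1.

**Part 3.** The population loss is minimized at $\theta^*$. Its Hessian has eigenvalues $\mathbb E\ell''(\|\theta\|_2G)$ and $\mathbb E[G^2\ell''(\|\theta\|_2G)]$. Hence $\mathbb E\mathcal L\ge H+c_0\eta^2$ on the sphere $\|\theta-\theta^*\|_2=\eta$, for some $c_0=c_0(\gamma)>0$.

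The summands of $\mathcal L$ are uniformly sub-Gaussian on this sphere. A union bound over sufficiently fine nets, together with part 1, gives $|\mathcal L-\mathbb E\mathcal L|\le C(\gamma)\sqrt B$ on its intersection with $\Sigma_{2B}$, w.h.p. Choose $B=B_\eta$ so that this error is at most $\varepsilon_\eta:=c_0\eta^2/2$.

For $\theta\in\Sigma_B$ outside the sphere, the segment from $\theta^*$ to $\theta$ lies in $\Sigma_{2B}$. Since $\mathcal L(\theta^*)\to H$, convexity along this segment proves the claim. $\square$

### A.2 Proof of Lemma 5.2

Every nonzero entry of $\theta'$ costs at least $\omega^2\rho(\delta)$, which gives the bound on $\|\theta'\|_0$. Rounding does not reverse signs, so $\mathbb E|\theta_l'|=|\theta_l|$. Jensen's inequality then gives $\mathbb E\mathcal R(\theta')\le\mathcal R(\theta)$.

For $b=|\theta_l|/\omega$, we have

$$\operatorname{Var}(\theta_l')\le\omega^2\delta\min\{b,1\}\le\omega^2\delta\rho(b)/\rho(1).$$

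Finally, independence gives $\mathbb E\|A(\theta'-\theta)\|_n^2=\sum_l\|A_l\|_n^2\operatorname{Var}(\theta_l')$. $\square$

### A.3 Proof of Lemma 5.3

Nonnegativity is immediate. Convexity follows because a convolution of log-concave functions is log-concave.

Let $\widetilde{\mathbb E}$ denote expectation under the law of $u+\sqrt t\,G$ tilted by $e^{-f/\tau}$. The first three derivatives of $\mathcal T_{t,\tau}f$ are

$$\widetilde{\mathbb E}f',\qquad\widetilde{\mathbb E}f''-\frac{\widetilde{\operatorname{Var}}f'}\tau,\qquad\widetilde{\mathbb E}f'''-\frac{3\widetilde{\operatorname{Cov}}(f',f'')}\tau+\frac{\widetilde{\mathbb E}(f'-\widetilde{\mathbb E}f')^3}{\tau^2}.$$

These formulas give the derivative bounds.

For (5.3), put $U=f(u+\sqrt t\,G)-f(u)$. Then $|U|\le\sqrt t\,|G|$, and

$$\mathbb EU=tf''(u)/2+\mathcal O(t^{3/2}),\qquad\mathbb EU^2=tf'(u)^2+\mathcal O(t^{3/2}).$$

Expanding $-\tau\log\mathbb Ee^{-U/\tau}$ to second order proves the claim. $\square$

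### A.4 Proof of Proposition 3.6

We use the primal–dual witness argument of Wainwright (2009). Run (1.2) on the variables in $\mathcal S$ only. At every stage, the objective at $\theta^*$ is at most

$$\mathcal L(\theta^*)+\lambda\sqrt{s^*}\,\gamma=H+o_P(1).$$

By Lemma 5.1(3), the restricted solutions exist w.h.p. and are uniformly consistent. They are unique because $A_{\mathcal S}$ has full column rank, and they are $\mathcal G$-measurable. By Lemma 5.1(1), each such solution $\theta$ satisfies $\mathcal F(\theta)=H+o_P(1)$ and $\|\ell'(A\theta)\|_n^2=I+o_P(1)$, uniformly over the stages.

Given $\mathcal G$, each $\nabla_l\mathcal L(\theta)$ with $l\notin\mathcal S$ is centered normal with variance $\|\ell'(A\theta)\|_n^2/n$. A union bound over at most $d\lceil\log d\rceil$ variables shows that w.h.p. all of them are strictly smaller than $\lambda$ in absolute value.

We now argue by induction on the stage. The weights outside $\mathcal S$ equal $\lambda$, so the restricted solution satisfies the KKT conditions of the full problem. Strict convexity of $\ell$ forces every other solution to have the same $A\theta$, and hence the same gradient. Such a solution must vanish outside $\mathcal S$, so it is the restricted solution. $\square$

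## B Proofs of Further Intermediate Results

### B.1 Proof of Lemma 5.4

We first show that

$$\mathcal T_{t,\tau'}f\ge\mathcal T_{t,\tau}\mathcal M_\kappa f\qquad\text{for }\kappa=t(1/\tau'-1/\tau)_+.\tag{B.1}$$

For $\tau'\ge\tau$, this is Jensen's inequality. Otherwise, put $\alpha=\tau'/\tau$ and $z=\alpha x+(1-\alpha)x'$. We have $\mathcal M_\kappa f(u+z)\le f(u+x)+(x-z)^2/(2\kappa)$ and $z^2+\alpha(1-\alpha)(x-x')^2=\alpha x^2+(1-\alpha)x'^2$. Together these give

$$\frac{\mathcal M_\kappa f(u+z)}\tau+\frac{z^2}{2t}\le\alpha\Big(\frac{f(u+x)}{\tau'}+\frac{x^2}{2t}\Big)+(1-\alpha)\frac{x'^2}{2t}.$$

The Prékopa–Leindler inequality states that nonnegative functions with $F_3(\alpha x+(1-\alpha)x')\ge F_1(x)^\alpha F_2(x')^{1-\alpha}$ satisfy $\int F_3\ge(\int F_1)^\alpha(\int F_2)^{1-\alpha}$. Here it yields

$$\mathbb Ee^{-\mathcal M_\kappa f(u+\sqrt tG)/\tau}\ge\big(\mathbb Ee^{-f(u+\sqrt tG)/\tau'}\big)^\alpha,$$

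which is (B.1).

The operator $\mathcal T_{t,\tau}$ is monotone, and it commutes with translations and with adding constants. Applying it to $f(\cdot+z)+z^2/(2\kappa)\ge\mathcal M_\kappa f$ and minimizing over $z$ gives

$$\mathcal M_\kappa\mathcal T_{t,\tau}f\ge\mathcal T_{t,\tau}\mathcal M_\kappa f.\tag{B.2}$$

Apply (B.1) to every step of the schedule, and use (B.2) to move all envelopes to the right. The semigroup properties of $\mathcal T$ and $\mathcal M$ finish the proof. $\square$

### B.2 Proof of Lemma 5.5

Let $\mathsf h$ be the binary entropy function. We claim that for all $p\in[0,1]$, $q=1-p$ and $u\in\mathbb R$,

$$e^{-\mathcal M_\kappa\ell(u)-\kappa q^2/2}+e^{-\mathcal M_\kappa\ell(-u)-\kappa p^2/2}\le1.\tag{B.3}$$

For every $a\in[0,1]$, Fenchel's inequality gives $\ell(u)\ge\mathsf h(a)-au$. Hence

$$\mathcal M_\kappa\ell(u)\ge\mathsf h(a)-au-\kappa a^2/2.\tag{B.4}$$

Let $E_1,E_2$ be the exponents in (B.3), and choose $a=e^{E_2}/(e^{E_1}+e^{E_2})$. Apply (B.4) at $(u,a)$ and at $(-u,1-a)$. The terms in $u$ cancel, and we obtain

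$$\begin{aligned}\log(e^{E_1}+e^{E_2})&=(1-a)E_1+aE_2+\mathsf h(a)\\&\le\frac\kappa2\Big[(1-a)(a^2-q^2)+a\big((1-a)^2-p^2\big)\Big]=-\frac\kappa2(a-q)^2.\end{aligned}$$

This proves (B.3).

Now condition on $Z=x_1^\top\theta^*$, and let $p=\mathbb P(y_1=1\mid Z)$. Define

$$P_\pm=\mathbb E_G\exp\big(-\mathcal M_\kappa\ell(\pm(mZ+\sqrt t\,G))\big).$$

Averaging (B.3) over $G$ gives $P_+e^{-\kappa q^2/2}+P_-e^{-\kappa p^2/2}\le1$. By the symmetry of $G$ and Gibbs' inequality,

$$\mathbb E\big[(\mathcal T_{t,1}\mathcal M_\kappa\ell)(mW)\mid Z\big]=-p\log P_+-q\log P_-\ge\mathsf h(p)-\kappa pq/2.$$

Since $\mathbb E\mathsf h(p)=H$ and $\mathbb E[pq]=I$, the lemma follows. $\square$

### B.3 Proof of Lemma 5.6

Only the lower bound is needed. If $\kappa\ge1$, the expression in (3.2) is at least $c^2/2\ge\tau H_{\rm pr}$. If $\kappa\le1$, then $\mathcal M_\kappa\ell\ge\ell-\kappa\ell'^2/2\ge\ell/2$, since $\ell'^2\le\ell$. With $N=1/(2\tau)$, it therefore suffices to show that for all large $N$,

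$$J:=\mathbb E\big[-\log\mathbb E_Ge^{-N\ell(mW+\sigma G)}\big]\ge H_{\rm pr}\qquad\text{for all }m\in\mathbb R,\ \sigma\ge0.$$

Put $Q=\sigma N/4$. If $Q\le1$, the Lipschitz property of $\ell$ gives $J\ge NH-\log\mathbb Ee^{4|G|}$, which is enough for large $N$.

Suppose $Q>1$. Let $\xi=2\log2-2E/N$, where $E$ is standard exponential. Since $\ell(u)\ge(\log2-u/2)_+$, we have $e^{-N\ell(u)}\le\mathbb P(\xi\le u)$. For $N\ge11$ and $0\le a\le N/4$,

$$\mathbb Ee^{-a\xi}=\frac{4^{-a}}{1-2a/N}\le e^{-a}.$$

Define $\mu_Q=\min\{|\varphi'|,Q\}$ and $\varphi_Q(x)=\int_x^\infty\mu_Q$. The function $\varphi_Q$ is convex and at most $\varphi$. Its tangent line at $x$ gives

$$\mathbb E_Ge^{-N\ell(\sigma x+\sigma G)}\le\mathbb E\Phi(x-\xi/\sigma)\le e^{-\varphi_Q(x)}\,\mathbb Ee^{-\mu_Q(x)\xi/\sigma}\le e^{-\varphi_Q(x)-\mu_Q(x)/\sigma}.$$

With $m'=m/\sigma$, we conclude that

$$J\ge\mathbb E\varphi_Q(m'W)+\frac N{4Q}\,\mathbb E\mu_1(m'W).$$

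If $\gamma=0$, we may take $m'=0$. If $\gamma>0$, then $W$ takes both signs, so $\mathbb E\varphi_1(m'W)\to\infty$ as $|m'|\to\infty$. Since $\varphi_Q\ge\varphi_1$, it remains to treat $m'$ in a compact interval depending only on $\gamma$.

On this interval, $\mathbb E\mu_1(m'W)\ge c_1>0$. Also,

$$\varphi(x)-\varphi_Q(x)\le\frac1Q\int_x^\infty\varphi'(z)^2\,dz\le\frac{C(1+|x|^3)}Q.$$

Hence $J\ge H_{\rm pr}+(Nc_1/4-C_1)/Q$, where $c_1$ and $C_1$ depend only on $\gamma$. This is at least $H_{\rm pr}$ for large $N$. $\square$

### B.4 Proof of Lemma 5.7

We perform $J=\lceil\log n\rceil$ rounds, starting from $u^{(0)}=u$. Round $j$ uses a fresh group of $\lfloor d2^{-j-2}\rfloor$ columns. Define

$$r^{(j)}=\big(\tfrac12+2^{-j}-u^{(j-1)}\big)_+,\qquad k_j=\lceil\varepsilon2^{-j}\omega^{-2}\rceil.$$

If $r^{(j)}=0$, we are done. Otherwise, score each column by its inner product with $r^{(j)}/\|r^{(j)}\|_2$, and select the $k_j$ best.

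The number of scores above $\sqrt L$ is binomial with mean $N_j=\lfloor d2^{-j-2}\rfloor\Phi(-\sqrt L)$. Since $d\,\Phi(-\sqrt L)/n\to\infty$ and $2^J\le n$ for large $n$, we have $N_j\ge2k_j$ and $\sum_j1/N_j\to0$. By Chebyshev's inequality, w.h.p. all selected scores in all rounds exceed $\sqrt L$.

Give each selected column the coefficient $\|r^{(j)}\|_2/T$, where $T$ is the sum of the selected scores. Then

$$u^{(j)}=u^{(j-1)}+r^{(j)}+z.$$

Given the past and the scores, $z$ is centered Gaussian. Its entries have variance at most

$$\frac{\|r^{(j)}\|_2^2}{k_jL}\le\frac{2^{j+1}\|r^{(j)}\|_n^2}\varepsilon.$$

Entrywise, $r^{(j+1)}\le(|z|-2^{-j-1})_+\le2^{j+1}z^2$. Therefore, conditionally,

$$\mathbb E\|r^{(j+1)}\|_n^2\le3\cdot16^{j+1}\varepsilon^{-2}\|r^{(j)}\|_n^4.$$

The bound $\|r^{(j)}\|_n^2\le\varepsilon^432^{-j}$ holds for $j=1$. If it holds for $j$, Markov's inequality shows that it fails for $j+1$ with probability at most $1536\,\varepsilon^22^{-j}$. Thus, with probability at least $1-1536\,\varepsilon^2-o(1)$,

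$$\|r^{(J+1)}\|_2^2\le n32^{-J-1}<1/4,$$

which implies $u^{(J)}>0$. The number of columns used is at most $\sum_jk_j\le\varepsilon\omega^{-2}+J$. $\square$
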